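\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pset}{\mathcal{N}}
\newcommand{\vsigma}{\vec{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}~}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Folk Theorem for Repeated\\ Epidemic Dissemination with a Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated eager-push dissemination with fanout $f$ in a synchronous, reliable, complete network, with a source that acts as a trusted mediator and players that do not collude. Vila\c{c}a and Rodrigues proved that any fanout can be sustained in Sequential Equilibrium, at an arbitrarily small monitoring cost per event, if streams are long, players are patient, and the benefit of an event exceeds some constant $c$ times the cost of forwarding it. We give a short, self-contained proof of this theorem. The mediator publishes the forwarding choices in advance, and a player that breaks the resulting schedule spends the next stage at the end of the dissemination order, receiving only padding. No cryptography, pseudo-random generator or sampled audit is used, and one inequality covers all deviations under all beliefs. If the forwarding choices for different events may be correlated, the same proof works for every $c>1$.
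\end{abstract}

\section{Introduction}
This paper concerns incentives in epidemic dissemination~\cite{Birman}. A source emits a stream of $\nu$ events. It pushes each one to $f$ random nodes, and each node does likewise when it first sees the event. A rational node gains from receiving events and pays for sending them, so in a single execution it has no reason to forward anything. When the protocol is run repeatedly, a node can be threatened with the loss of future events. The threat depends on monitoring, which is itself costly and is carried out by rational nodes.

Vila\c{c}a and Rodrigues first analysed such threats assuming that accusations are propagated faithfully~\cite{VR13}. In~\cite[Theorem~2.3]{VR15} they dropped this assumption and proved a Folk Theorem: with a trusted mediator, patient players, long streams and a large enough benefit-to-cost ratio, every fanout is sustained by a Sequential Equilibrium whose monitoring cost per event is negligible. Their later work~\cite{VR16} studies accountability in dynamic networks. We know of no proof of the Folk Theorem other than the one in~\cite{VR15}. It combines commutative ciphers, private pseudo-random seeds and random audits of blocks of events, and its analysis takes eleven correctness properties, six utility lemmas and three appendices.

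\runin{Goal:} We prove the same theorem with a simpler mechanism. The equilibrium remains exact and covers histories with any number of past deviations. The source still sends only $f$ tuples per event, even during punishments.

\runin{Challenges:} Four obstacles are identified in~\cite{VR15}. We deal with them as follows.

\emph{Mixed Strategies and Hidden Events.} A receiver does not know which targets a sender drew, or which events the sender held. We let the mediator publish all targets at the start of a stage. This fixes who must send what identifier to whom in every round. A node that lacks an event must send padding in its place, so its duties do not depend on what it receives.

\emph{Overhead of Monitoring.} Each receiver can now check its incoming links unaided. A report needs one bit per node for the entire stage, and there is no need to sample.

\emph{Strategic Monitoring.} A node would hide an offence if the punishment reduced its own supply of events. For each event, we permute the nodes that it reaches so that the punished ones come last. No unpunished node then depends on a punished one, and nobody's utility is affected by the punishment of others.

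\runin{Summary of Contributions:} The proof consists of three short lemmas and one inequality. It requires neither computational assumptions, nor the One-deviation Property, nor any estimate of what players believe. Each player sends $n$ monitoring bits per stage in a network of $n$ nodes, against order $n\sqrt{\nu}\log\nu$ in~\cite{VR15}.

Several ingredients are borrowed. From~\cite{VR15} we keep the outline of the incentives: the mediator controls the forwarding choices and collects accusations at the start of the next stage; a punishment lasts one stage, leaves the reliability for others intact, and does not excuse the offender from sending; and a player certain to be punished falls silent. Making a player's payoff independent of its own report is a standard device under private monitoring~\cite{BK,KM}, as is the use of strategies that are optimal under all beliefs~\cite{EHO}. Predictable communication patterns, padding and verifiable choices of partners appear in the BAR systems~\cite{Aiyer,Li}. Rearranging a multicast tree according to the past conduct of its nodes appears in~\cite{Jun}. What we add is the combination of a public schedule with a rearrangement that preserves the other players' utilities exactly, and the proof that this allows.

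\runin{Paper Organisation:} Section~\ref{sec:model} gives the model and the theorem, Section~\ref{sec:mon} the mechanism, and Section~\ref{sec:analysis} the proof. Section~\ref{sec:discuss} comments on limitations.

\section{Model}
\label{sec:model}
We work in the model of~\cite{VR15}. A commonly known set $\pset$ of $n$ nodes communicates in synchronous rounds over reliable, authenticated links between all pairs. One node, the source $s$, always obeys its prescribed strategy and serves as the mediator. The others are the \emph{players}. They have perfect recall and do not collude.

Play proceeds in stages $t=1,2,\ldots$. In each stage the source has new events $e_1,\ldots,e_\nu$, drawn from a finite set by a process that the nodes do not influence. A stage has $\nu+\rho$ dissemination rounds, where the lifetime $\rho\geq1$ does not depend on $\nu$. Event $k$ is introduced in round $k$ and expires after round $k+\rho-1$. A \emph{monitoring mechanism} adds further rounds at the start of each stage.

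Messages have bounded length, may be empty, and consist of control bits and \emph{tuples} $(k,x)$, with identifier $k$ and payload $x$. All tuples have the same length. The symbol $\bot$ denotes padding, that is, a payload different from the events.\footnote{If no value is reserved for this purpose, the source can name one in each stage: in~\cite{VR15}, the set of payloads is much larger than the set of events of a stage.} A \emph{history} records all messages and chance moves so far, with the source always obedient. It is \emph{from stage $t$} if the next round belongs to that stage. A player observes only the messages that it sends and receives.

It is convenient to list the random choices for an event in advance. For a fanout $f\leq n-1$, a \emph{table} $G$ assigns to every node $i$ a set $G(i)$ of $f$ other nodes. Regard $G$ as a directed graph, let $d_G(i)$ be the distance from $s$ to $i$, and put
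\[
R(G)=\{i\neq s : d_G(i)\leq\rho\}.
\]
Eager-push dissemination of event $k$ amounts to drawing $G$ uniformly. The event reaches exactly the players in $R(G)$. Such a player $i$ first receives it in round $k+d_G(i)-1$ and sends to $G(i)$ in round $k+d_G(i)$. The \emph{parent} of $i\in R(G)$ is the first node $j$, in a fixed order of $\pset$, with $i\in G(j)$ and $d_G(j)=d_G(i)-1$. The reliability $q=q(f)=\Pr[i\in R(G)]$ is the same for all players by symmetry, and $q\geq f/(n-1)$.

\subsection{Utility}
A player pays $\alpha$ for each bit that it sends, so a tuple costs some $\gamma\geq\alpha$. It gains $\beta$ for each event that it obtains. It \emph{obtains} event $k$ if it receives $(k,e_k)$ in some round of the stage without having sent that tuple in an earlier round of the stage. This is the rule of~\cite[Section~3.4]{VR15}, without the clause on deciphering, since we use no ciphers.

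For a given player $i$, let $B_t$ and $C_t$ be its total benefit and total cost in stage $t$. With discount factor $\delta\in(0,1)$, its utility at a history $h$ from stage $t_0$ is
\[
U_i(h)=\frac1\nu\,\E\Big[\sum_{t\geq t_0}\delta^{t-t_0}(B_t-C_t)\ \Big|\ h\Big].
\]
The benchmark in~\cite{VR15} is $\bar u(f)=q(f)(\beta-\gamma f)$. This formula charges every player reached for $f$ tuples, including a player reached just as the event expires. To match it, we let a player at distance exactly $\rho$ send its $f$ tuples as padding. This case does not arise if $\rho\geq n$.

\subsection{Notion of Equilibrium}
A belief system $\mu$ gives, for each private history of a player, a distribution over the compatible histories. A strategy profile $\vsigma$ and a belief system $\mu$ form a \emph{Sequential Equilibrium} (SE)~\cite{KW} if two conditions hold. The pair is \emph{Sequentially Rational}: at every private history of every player $i$, the strategy $\sigma_i$ maximises the $\mu$-average of $U_i$ when the others follow $\vsigma$ from then on. The pair is also \emph{Consistent}: it is a pointwise limit of pairs in which the players' strategies are completely mixed and the beliefs follow Bayes' rule.

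\subsection{Central Claim}
The first paragraph below is Theorem~2.3 of~\cite{VR15}. The second records what our proof gives in addition.

\begin{theorem}
\label{thm:folk}
For every fanout $f$ and every $\epsilon>0$, there are a monitoring mechanism, a profile $\vsigma$, a belief system $\mu$, and constants $c>0$, $\bar\delta\in(0,1)$ and $\bar\nu\in\mathbb N$ with the following property. Whenever $\beta>c\gamma f$, $\delta\in(\bar\delta,1)$ and $\nu>\bar\nu$, the pair $(\vsigma,\mu)$ is an SE and every player $i$ has
\[
|(1-\delta)U_i(\emptyset)-\bar u(f)|<\epsilon .
\]

For $f\geq1$, on the equilibrium path each event is disseminated by eager push with a uniformly distributed table. One may take
\begin{enumerate}
\item[(a)] any $c>1/q(f)$, with independent tables for different events; or
\item[(b)] any $c>1$, with tables that are correlated within a stage.
\end{enumerate}
\end{theorem}

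If $f=0$, permanent silence is optimal for everyone and yields $0=\bar u(0)$. From now on, $f\geq1$.

\section{Monitoring Mechanism}
\label{sec:mon}
We add two rounds at the start of each stage. In the \emph{report round}, players accuse offenders of the previous stage. In the \emph{announcement round}, the source sends every player a set $P$ of punished players and a description of tables $G_1,\ldots,G_\nu$. These tables are drawn afresh in each stage, independently of everything earlier. Each $G_k$ is uniform; their joint law is chosen in Section~\ref{sec:main}.

\subsection{Demotion}
\begin{lemma}
\label{lem:demote}
From a table $G$ and a set $P$ of players, one can compute a table $G^P$ such that $R(G^P)=R(G)$ and, in $G^P$, no member of $R(G)\setminus P$ has its parent in $P$. Moreover, $G^\emptyset=G$.
\end{lemma}
\begin{proof}
List $R(G)$ as $v_1,\ldots,v_\ell$ by non-decreasing distance from $s$, breaking ties by the fixed order. Move the members of $P$ to the end, otherwise keeping the order, to get $w_1,\ldots,w_\ell$. Let $G^P$ be the graph $G$ with each $v_a$ renamed $w_a$. The renaming is an isomorphism that fixes $s$. Hence $R(G^P)=R(G)$, and distances in $G^P$ are non-decreasing along $w_1,\ldots,w_\ell$. The parent of $w_a\notin P$ is strictly closer to $s$ than $w_a$, so it is $s$ or an earlier entry of the list. Neither is in $P$.
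\end{proof}

The \emph{plan} of a stage consists of $P$ and the tables $H_k=G_k^P$, which every node can compute from the announcement. We write $d_k$ for distance from $s$ in $H_k$, and parents for event $k$ are taken in $H_k$.

\subsection{Strategy}
A message, possibly empty, from a player $i$ to a node $j$ is \emph{regular} if it has the following form.
\begin{itemize}
\item In the report round, it consists of $n$ control bits if $j=s$, and is empty otherwise.
\item In the announcement round, it is empty.
\item In dissemination round $r$, it consists of exactly one tuple with identifier $k$ for each $k$ such that $i\in R(H_k)$, $j\in H_k(i)$ and $r=k+d_k(i)$.
\end{itemize}
The values of the bits and payloads play no part in this definition. Messages from the source always count as regular. A player is \emph{in default} once it has sent an irregular message in the current stage, so nobody is in default when a stage begins. Both ends of a link can tell whether a message on it is regular. The profile $\vsigma$ is defined as follows.

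\runin{Source.} It puts a player $i$ in $P$ if $i$ sent it an irregular message in the previous stage, or if $i$ is flagged in a regular report just received from a player other than $i$. It then makes the announcement. In dissemination round $k$ it sends $(k,e_k)$ to the nodes of $H_k(s)\setminus P$ and $(k,\bot)$ to those of $H_k(s)\cap P$.

\runin{Player $i$.} If in default, it is silent until the stage ends. Otherwise, whether punished or not, it sends regular messages with the following contents.
\begin{enumerate}
\item Its report flags exactly the players that sent it an irregular message in the previous stage (none in stage 1).
\item Its tuple with identifier $k$ for node $j$ repeats the payload that its parent for $k$ sent it under that identifier in the preceding round. The payload is $\bot$ instead if the parent's message was irregular, if $j\in P$, or if $d_k(i)=\rho$.
\end{enumerate}

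If nobody deviates, then $P=\emptyset$ and $H_k=G_k$ in every stage, so the nodes run eager push with the tables drawn.

\section{Analysis}
\label{sec:analysis}
We first bound a player's benefits, then compare utilities, and finally choose the constants. Fix a player $i$. Let $X_t=1$ if all its messages in stage $t$ are regular and $X_t=0$ otherwise, with $X_0=1$. Let $N_t$ be the number of $k$ with $i\in R(G_k)$ in stage $t$. Then $N_t$ depends only on the tables drawn, and $\E N_t=q\nu$. Since $R(H_k)=R(G_k)$ for every $P$,
\begin{equation}
\label{eq:cost}
X_t=1\quad\Longrightarrow\quad C_t=\alpha n+\gamma fN_t .
\end{equation}

\subsection{Correctness}
\begin{lemma}
\label{lem:whole}
Suppose that all nodes other than $i$ follow $\vsigma$ throughout stage $t$. Whatever happened before, $B_t\leq\beta N_tX_{t-1}$, with equality if $i$ also follows $\vsigma$ in that stage.
\end{lemma}
\begin{proof}
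Every message of $i$ in stage $t-1$ was seen by the source or by a player that now reports truthfully, and the report of $i$ about itself is ignored. Thus $i\in P$ exactly when $X_{t-1}=0$. In that case every tuple sent to $i$ is padding, and $B_t=0$.

Now let $i\notin P$. The other nodes send $(k,e_k)$ only along edges of $H_k$ that leave a node at distance less than $\rho$. So $i$ can obtain event $k$ only if $i\in R(H_k)=R(G_k)$, and $B_t\leq\beta N_t$. Suppose that $i$ also follows $\vsigma$, so that nobody defaults, and let $i\in R(H_k)$. By Lemma~\ref{lem:demote}, the chain of parents from $i$ to $s$ avoids $P$. Therefore $e_k$ passes down this chain, and reaches $i$ one round before $i$ first sends identifier $k$. Hence $B_t=\beta N_t$.
\end{proof}

The next lemma covers a stage that is already under way, in which any players may have deviated.

\begin{lemma}
\label{lem:current}
Let $h$ be a history from stage $t$, after which all nodes other than $i$ follow $\vsigma$. For fixed events and tables $G_k$ of that stage, no continuation by $i$ gives a larger $B_t$ than $\sigma_i$.
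\end{lemma}
\begin{proof}
If the report round is still to come, this follows from Lemma~\ref{lem:whole}. Otherwise $h$ determines $P$, so the plan is fixed. Whatever $i$ does, each other player stays silent for the rest of the stage if it is in default at $h$, and sends regular messages if it is not.

Suppose that, under some continuation, $i$ obtains event $k$ through a message received in round $r$. Then $i$ did not send $(k,e_k)$ before round $r$. Trace the tuple backwards from this message, from each sender to its parent, until reaching a message that lies in $h$ or was sent by the source. The trace never meets a message sent by $i$, since that message would contain $(k,e_k)$ and precede round $r$. The same chain of nodes therefore delivers $(k,e_k)$ to $i$ in round $r$ when $i$ follows $\sigma_i$.

Under $\sigma_i$, the first reception of $(k,e_k)$ thus occurs by round $r$. Player $i$ does not send this tuple before that reception. It does not do so in $h$, which is common to both continuations, and after $h$ it sends only padding and tuples already received. So $i$ obtains event $k$ under $\sigma_i$ as well.
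\end{proof}

\subsection{Utility Analysis}
Let $W=\delta\beta q\nu$, the discounted expected benefit of being unpunished in the next stage.

\begin{proposition}
\label{prop:best}
Suppose that every possible draw of the tables satisfies
\begin{equation}
\label{eq:cond}
\alpha n+\gamma fN_t\leq W .
\end{equation}
Then, at every history $h$, the strategy $\sigma_i$ maximises $U_i(h)$ when the other nodes follow $\vsigma$ after $h$.
\end{proposition}
\begin{proof}
Let $h$ be from stage $t_0$, let $i$ use any strategy, and condition all expectations on $h$. For $t\geq t_0$, the tables of stage $t+1$ are independent of $h$ and $X_t$. Lemma~\ref{lem:whole} therefore gives $\delta\,\E B_{t+1}\leq W\,\E X_t$. Pairing the cost of each stage with the benefit of the next, we get
\begin{equation}
\label{eq:main}
\nu\,U_i(h)\ \leq\ \E B_{t_0}+\sum_{t\geq t_0}\delta^{t-t_0}\,\E\big[WX_t-C_t\big],
\end{equation}
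with equality under $\sigma_i$. It suffices to show that $\sigma_i$ maximises each term on the right, for every realisation of the events and tables. For $B_{t_0}$ this is Lemma~\ref{lem:current}.

Consider $WX_t-C_t$. If $t=t_0$ and $i$ is in default at $h$, then $X_t=0$ whatever $i$ does, and silence minimises $C_t$. In all other cases, $\sigma_i$ gives $X_t=1$. By~\eqref{eq:cost}, every play with $X_t=1$ yields the same value $W-\alpha n-\gamma fN_t$, which is non-negative by~\eqref{eq:cond}. Every play with $X_t=0$ yields $-C_t\leq0$.
\end{proof}

\subsection{Main Result}
\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:folk}]
\emph{Tables.} For (a), draw $G_1,\ldots,G_\nu$ independently, and use the bound $N_t\leq\nu$. For (b), number the $M=\binom{n-1}{f}^n$ tables modulo $M$, draw one uniform residue $z$, and let $G_k$ be table number $z+k$. Each $G_k$ is uniform, and exactly $qM$ of any $M$ consecutive tables reach $i$, so $N_t\leq q\nu+M$. In both cases $N_t\leq\lambda\nu+m$ and $cq>\lambda$, where $(\lambda,m)$ is $(1,0)$ in (a) and $(q,M)$ in (b).

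\emph{Constants.} Choose $\bar\delta\in(0,1)$ with $\bar\delta cq>\lambda$, and an integer
\[
\bar\nu\geq\max\Big\{\frac{n+m}{\bar\delta cq-\lambda},\ \frac{\alpha n}{\epsilon}\Big\}.
\]
Let $\beta>c\gamma f$, $\delta\in(\bar\delta,1)$ and $\nu>\bar\nu$. Since $\alpha\leq\gamma f$,
\[
\alpha n+\gamma fN_t\ \leq\ \gamma f(n+m+\lambda\nu)\ \leq\ \gamma f\,\bar\delta cq\nu\ \leq\ W .
\]
By Proposition~\ref{prop:best}, each $\sigma_i$ is optimal at every history. It is therefore optimal on average over any distribution of histories, so $(\vsigma,\mu)$ is Sequentially Rational for every $\mu$.

\emph{Beliefs.} Let each player, independently in each round, replace its prescribed action by a uniformly random one with probability $\eta>0$. There are finitely many histories of each length, so each posterior probability is a bounded rational function of $\eta$ and converges as $\eta\to0$. The limits define a belief system $\mu$ for which $(\vsigma,\mu)$ is Consistent, and hence an SE.

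\emph{Utility.} On the equilibrium path, $X_t=1$ for all $t$. Lemma~\ref{lem:whole} and~\eqref{eq:cost} give $B_t-C_t=(\beta-\gamma f)N_t-\alpha n$. Thus
\[
(1-\delta)U_i(\emptyset)=\bar u(f)-\frac{\alpha n}{\nu},
\]
and $\alpha n/\nu<\epsilon$.
\end{proof}

\section{Discussion}
\label{sec:discuss}
The two ways of drawing tables have different merits. Choice (a) reproduces the joint law of the original forwarding choices exactly, and has modest thresholds: $c=3/q$, $\bar\delta=2/3$ and $\bar\nu=\lceil n\max\{1,\alpha/\epsilon\}\rceil$ suffice. Its announcement has length linear in $\nu$, although the mediator's traffic enters no player's utility, here or in~\cite{VR15}. Under choice (b) the announcement is just $P$ and $z$, so all monitoring traffic, including the mediator's, is independent of $\nu$. This choice also covers every fixed ratio $\beta/(\gamma f)>1$, whereas a footnote in~\cite{VR15} mentions $c\leq3$. The price is correlation between events and a threshold $\bar\nu$ that grows with the very large number $M$.

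As in~\cite{VR15}, the equilibrium is not strict: truthful reports and faithful payloads are best responses, but not the only ones. Reliable links are essential, since a lost message would be read as a default. We have not addressed collusion, or the question raised in~\cite{VR15} of distributing the mediator. In our mechanism the mediator has no keys or private seeds to hand out, which may make that question easier.

\end{document}
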